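# Two-User Erasure Interference Channels with Delayed Direct-Link CSIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user binary erasure interference channel in which the four links are independently on with probability $p$, the receivers know all link states, and neither transmitter learns the state of the link through which it interferes. Vahid and Calderbank considered four such patterns of local delayed channel state information at the transmitters (CSIT). They stated that three give no gain over no CSIT, and left the fourth open. We show that all four give a strict gain for every $0<p<1$, so the no-gain theorem is false.

When each transmitter learns both direct links, we determine the capacity region for $p\le 1/2$, which settles the open case in this range. At $p=1/2$ the sum-capacity is $7/8$, against $3/4$ with no CSIT and $9/10$ with global delayed CSIT. When each transmitter learns only its own direct link, we determine the capacity region for $p\le 0.48$ and for $p\ge 2/3$. For every $p$ and all four patterns, our outer-bounds are within $1/128$ bit per user of capacity.

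## I. Introduction

The two-user erasure interference channel (IC) is a basic model of two packet flows that share a wireless medium. Receiver $i$ observes

$$Y_i[t]=G_{ii}[t]X_i[t]\oplus G_{\bar i i}[t]X_{\bar i}[t],\qquad i=1,2,\quad \bar i=3-i, \tag{1}$$

where all inputs and gains are binary. Its capacity region with global delayed CSIT was found in [2]. Global knowledge is expensive, however. A transmitter usually hears acknowledgments of intended packets, but is not told which of its own packets were overheard.

Vahid and Calderbank [1] asked which part of the delayed state is responsible for the gain. They examined seven local views and arrived at an all-or-nothing picture. The three views that contain both outgoing links are as good as global delayed CSIT [1, Theorem 2]. Three others, called V.1, V.3 and V.4, were stated to be no better than no CSIT [1, Theorem 1]. The last, V.7, in which a transmitter learns everything except its outgoing cross link, was left open.

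We show that this picture is incorrect. Ordinary acknowledgments (V.1) already enlarge the capacity region for every $0<p<1$. Views V.1, V.3, V.4 and V.7 lead to new regions, which we determine exactly on the ranges of $p$ given in Theorems 1 and 2, and to within $1/128$ bit per user for all $p$.

The transmission strategy splits a message into private and common parts *after* transmission. Each bit is first sent uncoded, possibly several times. If its acknowledgment history makes it unlikely to have caused harm, it stays private. Otherwise it is delivered to both receivers by a codeword superposed on the next block. The converse uses the fact that an unseen cross link takes a random sample of the transmitted sequence. The equivocation of the message is convex in the sampling rate, separately on each class of time slots that the transmitter can distinguish.

Several ingredients have precedents. That retransmission on acknowledgments limits what a silent receiver overhears was exploited for secrecy in [4]. It was also used in [5], where one receiver's feedback attains the global-feedback capacity of the two-user erasure broadcast channel. Private and common messages go back to [7], and were combined with time-sharing for the erasure IC without CSIT in [3]. Bits of common interest are created from feedback in [2], and backward decoding is used for ICs with feedback in [9]. Our Lemmas 1 and 2 are versions of the entropy leakage lemmas of [3] and [2].

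Section II describes the model and Section III states the results. Sections IV and V prove the outer-bounds and their achievability. Section VI explains where the earlier converse fails, and Section VII concludes.

## II. Problem Setting

We use the model of [1]. The gain $G_{ij}[t]$ from $\mathsf{Tx}_i$ to $\mathsf{Rx}_j$ is Bernoulli$(p)$, independently over links and time. Throughout, $0<p<1$ and $q=1-p$. We write $G[t]$ for the four gains in slot $t$, and $G^n$ for their sequence.

The messages $W_i$ are uniform on $\{1,\dots,2^{nR_i}\}$ and independent of each other and of the gains. The input $X_i[t]$ is a function of $W_i$ and of the values, up to slot $t-1$, of the gains in the *view* of $\mathsf{Tx}_i$. We keep the numbering of [1].

| View | Gains that $\mathsf{Tx}_i$ learns with unit delay |
|---|---|
| V.0 | none |
| V.1 | $G_{ii}$ |
| V.3 | $G_{ii},\ G_{\bar i\bar i}$ |
| V.4 | $G_{ii},\ G_{\bar i i}$ |
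| V.7 | $G_{ii},\ G_{\bar i i},\ G_{\bar i\bar i}$ |
| V.8 | all four |

Receiver $\mathsf{Rx}_i$ decodes $W_i$ from $(Y_i^n,G^n)$. The capacity region $\mathcal C(\mathrm V.j)$ is the closure of the set of rate pairs achievable with vanishing average error probability. Both $\mathcal C(\mathrm V.3)$ and $\mathcal C(\mathrm V.4)$ contain $\mathcal C(\mathrm V.1)$ and are contained in $\mathcal C(\mathrm V.7)$.

## III. Statement of the Main Results

### A. Benchmarks

For a rate pair, define the *excess sum-rate*

$$\delta=R_1+R_2-(1-q^2).$$

By [2, Eq. (9) and Theorem 2],

$$\mathcal C(\mathrm V.0)=\{(R_1,R_2)\in[0,p]^2:\ \delta\le0\},$$

$$\mathcal C(\mathrm V.8)=\Big\{(R_1,R_2)\in[0,p]^2:\ \delta\le \frac{qR_i}{1+q},\ i=1,2\Big\}.$$

### B. Main Results

Set

$$w=\frac{q^2}{1+q+q^2},\qquad y=1-pq,\qquad \rho=\frac qy .$$

We will often use $w=pq^2/(1-q^3)$ and $y=q+p^2=p+q^2$.

Let $\mathcal R_{\rm both}$ be the set of pairs in $[0,p]^2$ such that

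$$\delta\le q(R_i-pq)+pwR_i,\qquad i=1,2. \tag{2}$$

Equivalently, $R_{\bar i}+p(1-w)R_i\le p(1+pq)$.

**Theorem 1.** *For every $p$, $\mathcal C(\mathrm V.7)\subseteq\mathcal R_{\rm both}$. If $p\le1/2$, then*

$$\mathcal C(\mathrm V.3)=\mathcal C(\mathrm V.7)=\mathcal R_{\rm both}.$$

Let $\mathcal R_{\rm own}$ be the set of pairs in $[0,p]^2$ such that, for $i=1,2$,

$$\delta\le\rho(R_i-pq), \tag{3}$$

$$\delta\le\rho^2(R_i-pq)+(1-\rho)pqR_i. \tag{4}$$

Let $p_0\approx0.4815$ be the unique root in $(0,1/2)$ of

$$\psi(p)=2y^2-1-p^2\big[p+q^3(3p-1)\big].$$

**Theorem 2.** *For every $p$, $\mathcal C(\mathrm V.4)\subseteq\mathcal R_{\rm own}$. Moreover:*

*(a) If $p\le p_0$, then $\mathcal C(\mathrm V.1)=\mathcal C(\mathrm V.4)=\mathcal R_{\rm own}$.*

*(b) If $p\ge2/3$, then $\mathcal C(\mathrm V.1)$ consists of the pairs in $\mathcal R_{\rm own}$ that satisfy*

$$2\delta\le pq,\qquad (1+q)\delta\le pq(q+pR_i),\quad i=1,2, \tag{5}$$

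*and the sum-capacity is $1-q^2+pq/2$.*

The next theorem has no restriction on $p$.

**Theorem 3.** *For every $0<p<1$:*

*(a) If $(R_1,R_2)\in\mathcal R_{\rm own}$, then $\big((R_1-\frac1{128})^+,(R_2-\frac1{128})^+\big)\in\mathcal C(\mathrm V.1)$. The same holds for $\mathcal R_{\rm both}$ and $\mathcal C(\mathrm V.3)$.*

*(b) The largest $R_2$ compatible with $R_1=p$ is $pq$ in Views V.1 and V.4. It is $\min\{p,\,pq/(1-w)\}$ in Views V.3 and V.7.*

*(c) $\mathcal C(\mathrm V.0)\subsetneq\mathcal C(\mathrm V.1)\subsetneq\mathcal C(\mathrm V.3)$ and $\mathcal C(\mathrm V.4)\subsetneq\mathcal C(\mathrm V.7)$. Furthermore, $\mathcal C(\mathrm V.7)=\mathcal C(\mathrm V.8)$ if and only if $q^2+q^3\ge1$.*

The last condition reads $p\le0.2451\ldots$. In that range $\mathcal R_{\rm both}=[0,p]^2$, so delayed knowledge of the two direct links removes the cost of interference entirely. For $p=1/2$, the main example of [1], the results are as follows.

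| View | Sum-capacity | Largest $R_2$ when $R_1=1/2$ |
|---|---|---|
| V.0 | $3/4$ | $1/4$ |
| V.1, V.4 | between $13/15\approx0.8667$ and $46/53\approx0.8679$ | $1/4$ |
| V.3, V.7 | $7/8$ | $7/24$ |
| V.8 | $9/10$ | $3/8$ |

**Remark 1.** Theorem 3(c) contradicts [1, Theorem 1] for each of the three views covered there. Theorem 2 of [1] is neither used nor affected.

## IV. Proof of the Outer-Bounds: Sampling by the Unseen Link

Fix a sequence of codes with rates $(R_1,R_2)$ and vanishing error probability.

### A. Three Lemmas

Let $\Omega[t]$ be i.i.d. uniform on $[0,1]$, independent of the messages and gains. A *selection* $S$ is the set of slots $t\le n$ in which $(G[t],\Omega[t])$ falls in some fixed event. Its density $d(S)$ is the probability of that event. We will use

$$D_i=\{G_{ii}=1\},\qquad B_i=\{G_{i\bar i}=1\},\qquad A_i=\{G_{i\bar i}=1,\ G_{\bar i\bar i}=0\}.$$

Thus $\mathsf{Rx}_{\bar i}$ overhears $\mathsf{Tx}_i$ on $B_i$, and hears it alone on $A_i$.

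Write $X_i[S]$ for the inputs in the slots of $S$, and define the equivocation

$$e_i(S)=\tfrac1nH(W_i\mid X_i[S],G^n,\Omega^n)=R_i-\tfrac1nH(X_i[S]\mid G^n,\Omega^n).$$

It does not increase when $S$ grows. Let $\Gamma_i$ be the sequence of gains in the view of $\mathsf{Tx}_i$. Since $X_i^n$ is a function of $(W_i,\Gamma_i)$, the value $e_i(S)$ depends on $S$ only through the joint law of $(\Gamma_i,S)$.

Given the gains, $X_i[D_i]$ and the independent message $W_{\bar i}$ determine $Y_i^n$. Fano's inequality therefore gives

$$e_i(D_i)=o(1). \tag{6}$$

**Lemma 1.** *Let $S\subseteq S'\subseteq T$ be selections. Suppose that, given $(\Gamma_i,S,T)$, each slot of $T\setminus S$ belongs to $S'$ with probability $\theta$. Then*

$$e_i(S')\le(1-\theta)e_i(S)+\theta e_i(T).$$

*Proof.* Fix the values of $\Gamma_i,S,S',T$, and let $T_{<t}=T\cap[1,t)$. By the chain rule, and since conditioning reduces entropy,

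$$H(X_i[S']\mid X_i[S])\ge\sum_{t\in S'\setminus S}H(X_i[t]\mid X_i[S],X_i[T_{<t}]).$$

The summands do not depend on $S'$, and their sum over all of $T\setminus S$ is $H(X_i[T]\mid X_i[S])$. Average over $S'$, and then over $(\Gamma_i,S,T)$. ∎

**Lemma 2.** *For every selection $S$,*

$$e_i(S)\le\Big(1-\frac{d(S)}{d(S\cup D_i)}\Big)R_i+o(1).$$

*Proof.* The pairs $(G[s],\Omega[s])$ with $s\ge t$ are independent of $(X_i^t,G^{t-1},\Omega^{t-1})$. Hence

$$H(X_i[S]\mid G^n,\Omega^n)=d(S)\sum_{t=1}^nH(X_i[t]\mid X_i[S_{<t}],G^{t-1},\Omega^{t-1}).$$

The same identity holds for $T=S\cup D_i$, with summands that are no larger. So $R_i-e_i(S)\ge\frac{d(S)}{d(T)}(R_i-e_i(T))$, and $e_i(T)=o(1)$ by (6). ∎

**Lemma 3.** *We have $R_{\bar i}\le p$ and $\delta\le e_i(B_i)+o(1)$. If $e_i(B_i)\le\kappa\,e_i(A_i)+c+o(1)$ for constants $\kappa\le1$ and $c$, then*

$$\delta\le\kappa(R_i-pq)+c.$$

*Proof.* Outside $D_{\bar i}$, receiver $\mathsf{Rx}_{\bar i}$ observes exactly $X_i[A_i]$. Therefore

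$$H(Y_{\bar i}^n\mid G^n)\le np+H(X_i[A_i]\mid G^n).$$

Also $H(Y_{\bar i}^n\mid W_{\bar i},G^n)=H(X_i[B_i]\mid G^n)$. By Fano's inequality,

$$R_{\bar i}\le p-e_i(A_i)+e_i(B_i)+o(1).$$

Since $A_i\subseteq B_i$, this gives $R_{\bar i}\le p$. The other claims follow from $\delta=(R_{\bar i}-p)+(R_i-pq)$ and $e_i(A_i)\ge R_i-d(A_i)=R_i-pq$. ∎

### B. Proof for View V.7

Let $T=A_i\cup D_{\bar i}$, so that $A_i\subseteq B_i\subseteq T$. The gain $G_{i\bar i}$ is not in the view of $\mathsf{Tx}_i$. Hence, given $(\Gamma_i,A_i,T)$, each slot of $T\setminus A_i=D_{\bar i}$ belongs to $B_i$ with probability $p$. By Lemma 1,

$$e_i(B_i)\le q\,e_i(A_i)+p\,e_i(T).$$

Since $d(T)=1-q^2$ and $d(T\cup D_i)=1-q^3$, Lemma 2 gives $e_i(T)\le wR_i+o(1)$. Lemma 3 now yields (2).

### C. Proof for View V.4

For $z,z'\in[0,1]$, let

$$\phi_i(z,z')=e_i\big(\{G_{ii}=1,\ \Omega>z\}\cup\{G_{ii}=0,\ \Omega>z'\}\big).$$

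This is the equivocation of an observer who misses acknowledged slots with probability $z$ and all other slots with probability $z'$. It is nondecreasing in each variable. By Lemma 1 it is convex in each variable separately. By (6) and Lemma 2,

$$\phi_i(0,z')=o(1),\qquad \phi_i(z,0)\le pzR_i+o(1). \tag{7}$$

In View V.4, the pair $(G_{i\bar i},G_{\bar i\bar i})$ is independent of $\Gamma_i$. Thus $e_i(B_i)=\phi_i(q,q)$ and $e_i(A_i)=\phi_i(y,y)$. Convexity in the first variable gives

$$\phi_i(q,q)\le\rho\,\phi_i(y,q)+o(1).$$

Monotonicity and convexity in the second variable give, respectively,

$$\phi_i(y,q)\le\phi_i(y,y),\qquad \phi_i(y,q)\le\rho\,\phi_i(y,y)+(1-\rho)pyR_i+o(1).$$

By Lemma 3, these two estimates yield (3) and (4).

### D. Proof for View V.1 with $p\ge2/3$

Everything in Section IV-C applies to View V.1. Since $q\le p^2$, we can define a selection of density $pq$ by

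$$K=\{G_{11}=G_{21}=G_{22}=1,\ \Omega\le q/p^2\}.$$

Condition on $(G^n,\Omega^n)$. The signals $X_1[D_1\setminus K]$, $X_2[B_2\setminus K]$ and $Y_1[K]$ determine $Y_1^n$. In turn, $W_1$ and $Y_1[K]$ determine $X_2[K]$. By Fano's inequality,

$$H\big(W_1,X_2[K]\ \big|\ X_1[D_1\setminus K],X_2[B_2\setminus K],G^n,\Omega^n\big)\le npq+o(n).$$

The two users are conditionally independent, so this says

$$e_1(D_1\setminus K)+e_2(B_2\setminus K)-e_2(B_2)\le pq+o(1).$$

In View V.1 the three equivocations are $\phi_1(q,1)$, $\phi_2(2q,q)$ and $\phi_2(q,q)$. Convexity and (7) give $\phi_2(2q,q)\ge2\phi_2(q,q)-o(1)$. Lemma 3 gives $\phi_i(q,q)\ge\delta-o(1)$. Hence

$$\phi_1(q,1)\le pq-\delta+o(1).$$

Since $\phi_1(q,q)\le\phi_1(q,1)$, we obtain $2\delta\le pq$. Since $\phi_1(q,q)\le p\,\phi_1(q,0)+q\,\phi_1(q,1)$, we also obtain $\delta\le p^2qR_1+q(pq-\delta)$. Exchanging the users completes the proof of (5).

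## V. Proof of Achievability: Splitting the Message in Hindsight

### A. Techniques and Coding Opportunities

A *protocol* runs for $N$ slots. Each transmitter starts with a fixed number of data bits. In each slot it either stays silent (sends $0$) or *attempts* one of its bits, that is, sends it uncoded. At the end it labels every bit *private* or *common*. These decisions depend only on the past direct gains in its view, and never on the data. For every channel realization we require:

- **(P1)** Every private bit of $\mathsf{Tx}_i$ is attempted in exactly one slot with $G_{ii}=1$.
- **(P2)** In that slot, $\mathsf{Tx}_{\bar i}$ does not attempt a bit that ends up private.

The *profile* of a protocol consists of the following expected counts for each user, divided by $N$:

- $r_i$: all data bits;
- $P_i$: private bits;
- $E_i$: private bits never attempted in a slot of $B_i$;
- $F_i$: private bits never attempted in a slot of $A_i$.

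**Lemma 4.** *Let $(r_i,P_i,E_i,F_i)_{i=1,2}$ be a limit of profiles of protocols for a given view. Then $(R_1,R_2)$ is in the capacity region of that view if, for $i=1,2$, we have $R_i\ge r_i$ and*

$$\delta\le E_i, \tag{8}$$

$$R_{\bar i}\le p+E_i-F_i, \tag{9}$$

$$R_{\bar i}\le p+E_{\bar i}-pP_i. \tag{10}$$

*Proof.* Inserting idle slots scales the profile by a factor slightly below one. Scaling the rates by the same factor makes (8)–(10) strict. After a small perturbation, we may therefore assume that the profile belongs to an actual protocol and that all the inequalities are strict. We ignore rounding to integers.

*Encoding.* Use $L$ blocks of $n=mN$ slots. In each block, $\mathsf{Tx}_i$ runs the protocol $m$ times on $nr_i$ new message bits. To the resulting sequence it adds, modulo 2, a codeword $U_i$ from a fresh random codebook with i.i.d. uniform entries.

The codeword index has $n(R_i-P_i+\eta)$ bits, for a small $\eta>0$. It carries $n(R_i-r_i)$ further message bits, together with the common bits of the previous block padded to length $n(r_i-P_i+\eta)$. These fit with probability tending to one as $m\to\infty$. The common bits of block $L$ are sent to both receivers by time division and erasure coding, in $O(n)$ extra slots.

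*Decoding.* Each receiver works backward from block $L$. Suppose $\mathsf{Rx}_1$ knows both users' common bits for the current block. It knows all gains, so it can reproduce both schedules and subtract these bits. What remains in each run is

$$\tilde Y=G_{11}U_1\oplus G_{21}U_2\oplus Z,$$

where $Z$ is the contribution of the private bits. The codeword indices are independent of the current block's gains and data bits. So this is a multiple-access channel, memoryless from run to run, whose state is known to the receiver.

We evaluate it with independent uniform inputs. All entropies below are conditioned on the gains and divided by $N$.

By (P1) and (P2), each entry of $Z$ contains at most one private bit. Thus $H(Z)$ counts the distinct private bits that reach $\mathsf{Rx}_1$:

$$H(Z)=P_1+P_2-E_2.$$

Next, $H(\tilde Y)=1-q^2$. Given $U_2$, the entries with $G_{11}=1$ are uniform and independent of the others, and the others reveal the private bits attempted in $A_2$. Given $U_1$, the entries with $G_{21}=1$ are likewise uniform, and the others reveal the private bits of $\mathsf{Tx}_1$ that arrived when $G_{21}=0$. Since the protocol is independent of $G_{21}$,

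$$H(\tilde Y\mid U_2)=p+P_2-F_2,\qquad H(\tilde Y\mid U_1)=p+qP_1.$$

By the multiple-access coding theorem [10, Ch. 4], both indices are decodable for small $\eta$ if

$$\begin{aligned}
(R_1-P_1)+(R_2-P_2)&<H(\tilde Y)-H(Z),\\
R_1-P_1&<H(\tilde Y\mid U_2)-H(Z),\\
R_2-P_2&<H(\tilde Y\mid U_1)-H(Z).
\end{aligned}$$

The indices need not be uniform, because the error probability averaged over codebooks does not depend on their values. The three conditions are the strict forms of (8) and (9) for $i=2$ and of (10) for $i=1$.

Having removed both codewords, $\mathsf{Rx}_1$ reads its private bits from $Z$, by (P1) and (P2). The indices supply its further message bits and the common bits of the preceding block. The same argument applies to $\mathsf{Rx}_2$. Take a union bound over the blocks, let $m\to\infty$, and then let $L\to\infty$. ∎

When $E_1=E_2=\delta$, conditions (8)–(10) reduce to

$$\max\{F_i,\ pP_i\}\le R_i-pq,\qquad i=1,2. \tag{11}$$

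**Example.** Let $p=1/2$. Give the users disjoint sets of $3N/7$ slots each. A user attempts a new bit in each of its slots and labels it private if it is acknowledged. The profile is $r_i=3/7$, $P_i=3/14$, $E_i=3/28$, $F_i=9/56$. For $R_1=R_2=3/7$ we have $\delta=3/28$ and $R_i-pq=10/56$, so (11) holds. View V.1 therefore achieves sum-rate $6/7>3/4$. This alone disproves [1, Theorem 1].

### B. Transmission Strategy for View V.3

The *outcome* of an attempt by $\mathsf{Tx}_i$ is the pair $(G_{ii},G_{\bar i\bar i})$. There are three kinds of attempts, and the outcome decides the status of the bit.

| Attempt | $(0,0)$ | $(1,0)$ | $(1,1)$ | $(0,1)$ |
|---|---|---|---|---|
| ordinary | pending | private | common | common |
| priority | pending | private | private | common |
| exclusive | pending | private | private | pending |

The schedule will obey two rules. The users never both make non-ordinary attempts in one slot. When one user makes an exclusive attempt, the other is silent.

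Property (P1) is clear from the table. For (P2), suppose a private bit of $\mathsf{Tx}_1$ arrives in a slot where $\mathsf{Tx}_2$ attempts a bit that ends up private. If $G_{22}=1$, both attempts are non-ordinary. If $G_{22}=0$, the attempt of $\mathsf{Tx}_2$ is exclusive. The two rules exclude both cases.

**Schedule.** Fix nonnegative parameters $r_1,r_2,\alpha,\beta,\sigma$, and divide time into rounds of $M$ slots. In each round, $\mathsf{Tx}_i$ does the following.

1. It attempts $r_iM$ new bits. Of these attempts, $\sigma M$ are exclusive, $(\alpha-\sigma)M$ are priority attempts, and the rest are ordinary.
2. It attempts once every bit left pending by the previous round. Among the bits that were new in the previous round and had outcome $(0,0)$, it gives priority to $\beta M$. All other retransmissions are ordinary.

The non-ordinary attempts of $\mathsf{Tx}_1$ use fixed slots in the first half of the round, and those of $\mathsf{Tx}_2$ use fixed slots in the second half. A user places its ordinary attempts in any of its remaining slots that are not exclusive slots of the other user. Bits that find no slot, or are pending after the last round, are labeled common. Priority slots without a candidate go unused.

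As $M\to\infty$, the number of attempts in a round, divided by $M$, follows the recursion $T\mapsto r_i+q^2T+pq\sigma$, starting at $r_i$. It increases to

$$T_i=\frac{r_i+pq\sigma}{1-q^2}.$$

By the law of large numbers, shortages of slots or candidates affect only $o(M)$ bits in each round after the first, provided that

$$\sigma\le\alpha\le r_i,\qquad \beta\le q^2r_i,\qquad \alpha+\beta\le\tfrac12,\qquad T_i+\sigma\le1. \tag{12}$$

**Profile.** Let $M$, and then the number of rounds, tend to infinity. Let $T_i^A$ be the rate of attempts of bits not previously attempted in $A_i$, and define $T_i^B$ in the same way for $B_i$. The schedule is independent of the cross gains, so

$$T_i^A=r_i+q^3T_i^A+pq\sigma,\qquad T_i^B=r_i+q^3T_i^B+pq^2\sigma.$$

Counting the outcomes $(1,0)$ and $(1,1)$ gives

$$F_i=pq^2T_i^A+p^2(\alpha+q\beta),\qquad E_i=pq^2T_i^B+qp^2(\alpha+q\beta).$$

With $\mu=p^2(\alpha+q\beta)+pqw\sigma$, the limiting profile is therefore

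$$E_i=wr_i+q\mu,\qquad F_i=wr_i+\mu,\qquad P_i=pqT_i+p^2(\alpha+\beta). \tag{13}$$

**The corner point, for every $p$.** Let $R_1=p$ and $R_2=\min\{p,\,pq/(1-w)\}$. Take $r_i=R_i$ and $\alpha=\beta=\sigma=0$. Then (12) holds, $E_i=F_i=wR_i$, and $P_i=qR_i/(1+q)$.

Condition (9) is immediate. Condition (8) holds because $\delta=R_2-pq\le wR_2\le wR_1$. Condition (10) for $i=1$ follows from $(1-w)R_2+pP_1\le pq+p^2=p$. For $i=2$, note that $R_2\le q(1-q^3)/(1+q)$. Hence $P_2\le q^2/(1+q)^2\le w$, so $pP_2\le E_1$.

If $q^2+q^3\ge1$, this point is $(p,p)$ and Theorem 1 is proved.

**The symmetric point.** If $q^2+q^3<1$, the maximal vertices of $\mathcal R_{\rm both}$ are the corner point, its mirror image, and $(R^*,R^*)$, where

$$R^*=\frac{(1-q^3)(1+pq)}{2+q}.$$

Put

$$\mu^*=(1-w)R^*-pq=\frac{p(1-q^2-q^3)}{2+q}>0.$$

Equality in (2) at this point can be written in either of the forms

$$\delta=wR^*+q\mu^*,\qquad R^*=p-p\mu^*. \tag{14}$$

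Take $r_1=r_2=R^*$ and

$$(\alpha,\beta,\sigma)=\theta R^*\big(1,\tfrac17,\tfrac12\big),\qquad 0\le\theta\le1. \tag{15}$$

Appendix A shows that for $p\le1/2$, every such choice satisfies (12) and $pP_i\le R^*-pq$, and that some $\theta$ gives $\mu=\mu^*$. For that $\theta$, (13) gives $E_i=\delta$ and $F_i=R^*-pq$. Thus (11) holds, and time-sharing completes the proof of Theorem 1. ∎

At $p=1/2$ the values are $\theta=1$, $R^*=7/16$ and $\mu^*=1/8$.

### C. Transmission Strategy for View V.1

Take a pair in $\mathcal R_{\rm own}$ with $R_1\ge R_2$. We may assume $\delta>0$, since otherwise no CSIT is needed. Set

$$v=\frac{\delta}{pq},\qquad a_i=\min\{v,R_i\},\qquad b_i=\frac{v-a_i}{q},$$

$$\tau_i=a_i+b_i=\max\Big\{v,\ \frac{v-pR_i}{q}\Big\}.$$

**Lemma 5.** *If $\tau_1+\tau_2\le1$, the pair belongs to $\mathcal C(\mathrm V.1)$.*

*Proof.* Give the users disjoint intervals of $\tau_iN$ slots. In its interval, $\mathsf{Tx}_i$ attempts $a_iN$ new bits once. It then makes a second attempt for $b_iN$ of the unacknowledged bits, or for all of them if there are fewer. Acknowledged bits are private and the rest are common. Properties (P1) and (P2) hold.

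Provided $b_i\le qa_i$, the profile tends as $N\to\infty$ to $r_i=a_i\le R_i$ and

$$P_i=p(a_i+b_i),\qquad E_i=pqa_i+pq^2b_i=\delta,\qquad F_i=pya_i+py^2b_i.$$

We verify (11) for these expressions, and also the proviso.

If $b_i=0$, then $F_i=\delta/\rho$, and $F_i\le R_i-pq$ is exactly (3). If $b_i>0$, then $F_i=pyR_i+(\delta-pqR_i)/\rho^2$, and $F_i\le R_i-pq$ is exactly (4).

For the proviso, suppose $b_2>0$. Then

$$p^3R_2\le F_2-\delta\le R_2-pq-\delta=p-R_1\le p-R_2.$$

So $p\ge(1+p^3)R_2$. Since $1-py=q(1+p^2)$, it follows that

$$py^2b_2\le q\big[(1+p^2)R_2-p\big]\le p^2q^2R_2.$$

We have shown that if $b_2>0$, then

$$R_2\le\frac p{1+p^3},\qquad b_2\le\frac{pq^2}{y^2}R_2. \tag{16}$$

As $pq\le1/4<y^2$, we get $b_1\le b_2\le qa_2\le qa_1$ in all cases.

Finally, $y\ge p$ implies $y^2-p\ge-q$. Hence

$$F_i-pP_i=p\big[q^2a_i+(y^2-p)b_i\big]\ge pq(qa_i-b_i)\ge0,$$

which completes (11). ∎

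**Proof of Theorem 2(a).** For $p\le1/3$ we have $\psi(p)\ge2(7/9)^2-1-1/27>0$. On $[1/3,1/2]$, $y$ decreases, while $q^3(3p-1)$ is nonnegative and increases. So $\psi$ decreases strictly there, to $\psi(1/2)=-1/64$. Thus $p_0$ is well defined and $\psi(p)\ge0$ for $p\le p_0$.

Since $\tau_1\le\tau_2$, it suffices to show $\tau_2\le1/2$. If $b_2=0$, then $\tau_2\le R_2\le p<1/2$. Otherwise substitute $b_2=\tau_2-R_2$ into $F_2\le R_2-pq$ and into $2R_2\le1-q^2+\delta$. This gives

$$p(q+y^2\tau_2)\le(1-p^2qy)R_2,\qquad (2-p^2q)R_2\le p(1+q+q^2\tau_2).$$

Eliminating $R_2$,

$$(q+y^2\tau_2)(2-p^2q)-(1+q+q^2\tau_2)(1-p^2qy)\le0.$$

The left side is strictly increasing in $\tau_2$, and at $\tau_2=1/2$ it equals $\psi(p)/2\ge0$. Hence $\tau_2\le1/2$. ∎

**Proof of Theorem 2(b).** Let the pair also satisfy (5). For $p\ge2/3$ we have $v\le1/2\le(1-q^2)/(2-pq)$. Therefore $R_1\ge(1-q^2+pqv)/2\ge v$, and $\tau_1=v$. The condition $\tau_1+\tau_2\le1$ becomes

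$$2v\le1,\qquad (1+q)v\le q+pR_2,$$

and both inequalities are in (5).

For the sum-capacity, take the symmetric pair with $\delta=pq/2$. It has $R_i\ge1/2$, which gives (5) and $\delta\le pqR_i$. Condition (3) reduces to $q\le1/2$. Condition (4) is a convex combination of (3) and $\delta\le pqR_i$. ∎

## VI. Discussion

### A. Where the earlier converse fails

Following Sato [8], the proof of [1, Theorem 1] passes to a channel with $G_{ii}=G_{i\bar i}$, on the ground that each receiver's marginal law is preserved. With direct-link feedback this is not so. The signal $Y_1^n$ depends on $G_{22}^n$ through $X_2^n$. The error probability at $\mathsf{Rx}_1$ therefore depends on the joint law of $(G_{11},G_{21},G_{22})$, and the substitution changes that law.

The example in Section V-A shows the effect. In the true channel, half of the acknowledged bits are not overheard. In the substituted channel all of them are, and the gain disappears. The general difficulty of applying Sato's argument under feedback is also noted in [6, Remark 3.1].

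### B. Views that give no gain

A weaker no-gain statement is true. Suppose some transmitter $\mathsf{Tx}_i$ learns neither of its outgoing links. Then $(\Gamma_i,B_i)$ and $(\Gamma_i,D_i)$ have the same law, so $e_i(B_i)=o(1)$ by (6). Lemma 3 gives $\delta\le0$. The capacity region is then $\mathcal C(\mathrm V.0)$, whatever delayed CSIT the other transmitter has.

## VII. Conclusion and Future Directions

Acknowledgments help in the erasure IC even when a transmitter never learns what was overheard. The resulting capacity regions can differ from both benchmarks. On the ranges covered by Theorems 1 and 2, they are attained by uncoded retransmissions together with a common message chosen in hindsight.

The exact region remains open for Views V.3 and V.7 when $p>1/2$, for View V.4 when $p>p_0$, and for View V.1 when $p_0<p<2/3$. There our protocols run short of slots in which to keep the users' private bits apart. Theorem 2(b) shows that this obstruction is real for View V.1 at large $p$, and Theorem 3(a) limits its cost in every case. Our decoders also use the receivers' knowledge of the other user's direct link, and we make no claim about receivers that know only their incoming links.

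## Appendix A: Parameters for the Symmetric Point

Assume $p\le1/2$ and $q^2+q^3<1$, and use the parameters (15). It suffices to take $\theta=1$ and to prove (12), $pP_i\le R^*-pq$ and $\mu\ge\mu^*$. The first two then hold for all smaller $\theta$, and $\mu$ is proportional to $\theta$.

**Feasibility.** We have $1-q^3\le7/8$, $1+pq\le5/4$ and $2+q\ge5/2$. Hence $R^*\le7/16$ and $\alpha+\beta=8R^*/7\le1/2$. Also $\beta=R^*/7\le q^2R^*$. Since $2(1+q+q^2)\le(1+q)(2+q)$,

$$T_i+\sigma=\frac{(1+pq)(1+q+q^2)}{(1+q)(2+q)}+\sigma\Big(1+\frac q{1+q}\Big)\le\frac58+\frac7{32}\cdot\frac32<1.$$

This proves (12).

**The number of private bits.** By (13),

$$P_i=\frac{R^*}{1+q}\Big[q+\frac{pq^2}2+\frac87p^2(1+q)\Big].$$

The last two terms in the bracket sum to at most $1/8+4/7<3/4\le1-pq$. Thus $P_i\le R^*(1+q^2)/(1+q)$, and

$$R^*-pP_i\ge\frac{q(2-pq)}{1+q}R^*\ge pq.$$

The last step follows from the identity

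$$(1+q+q^2)(1+pq)(2-pq)-(1+q)(2+q)=pq^3(1+q^2).$$

**The value of $\mu$.** Let $c=p^2(1+pq)/(2+q)$. Direct expansion gives

$$\frac\mu c=(1-q^3)\Big(1+\frac q7\Big)+\frac{q^3}2=1-q(2q-1)\,\frac{q^2+4q+2}{14},$$

$$\frac{\mu^*}c=1-q(2q-1)\,\frac{q}{p(1+pq)}.$$

Here $2q-1\ge0$, and

$$\frac{q^2+4q+2}{14}\le\frac12<\frac45\le\frac{q}{p(1+pq)}.$$

Hence $\mu\ge\mu^*$.

## Appendix B: Proof of Theorem 3

Write $\gamma=1/128$.

**Part (a), View V.3.** By Theorem 1 we may assume $p>1/2$. The corner points are achievable, so by time-sharing it suffices to achieve $(R,R)$ with $R=R^*-\gamma>0$. Use the protocol of Section V-B with $r_i=R$, $\alpha=\min\{R,1/2\}$ and $\beta=\sigma=0$. Then (12) holds and $\mu=p^2\alpha$.

We use the identities

$$\mu^*-\frac{p^2}2=\frac{q(1-q^2)(1-2q)}{2(2+q)},\qquad \mu^*-p^2R^*=\frac{pq^2(p-2q^3+q^4)}{2+q}.$$

The first shows that $\mu\le\mu^*$. By (14), $R\le p-p\mu$, which is (9).

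By (14), condition (8) is equivalent to $q(\mu^*-\mu)\le(2-w)\gamma$. We have $q^2(1-2q)\le1/27$ and $p^2q^3\le1/32$. So for either value of $\alpha$, the identities give

$$q(\mu^*-\mu)\le\frac1{32(2+q)}+p^2q\gamma.$$

Moreover $w+p^2q\le q(1-pq)\le q-q^2/2$. Hence $(2+q)(2-w-p^2q)\ge4+q^3/2\ge4$, and (8) follows.

Given (9), condition (10) follows if $E_i-pP_i+p\mu\ge0$. Since $R\le(1+q)/(2+q)$, we have $\alpha/R\ge(2+q)/(2+2q)$. Therefore

$$\frac{E_i-pP_i+p\mu}{R}=w-\frac{pq}{1+q}+qp^2\frac\alpha R\ \ge\ w-\frac{pq^2}2\ \ge\ 0.$$

**Part (a), View V.1.** By Theorem 2(a) we may assume $p>0.48$. Take a pair in $\mathcal R_{\rm own}$ with $R_1\ge R_2>\gamma$ and $\delta>2\gamma$. In the remaining cases the reduced pair lies in $\mathcal C(\mathrm V.0)$.

The derivation of (16) did not use $\tau_1+\tau_2\le1$. Thus

$$\delta-pqR_2\le pq^2b_2\le\frac{q(pq)^3}{y^2(1+p^3)}\le\frac{0.52}{36\cdot1.11}<\frac7{512}\le(2-pq)\gamma.$$

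Adding (3) for $i=1,2$ gives $2\delta\le\rho(p^2+\delta)$, that is, $\delta\le qp^2/(q+2p^2)$. Since $q+2p^2\ge3p/2$,

$$\delta-\frac{pq}2\le\frac{pq^2(1-2q)}{2(q+2p^2)}\le\frac1{81}<2\gamma.$$

Now subtract $\gamma$ from both rates. This lowers $\delta$ by $2\gamma$ and the right sides of (3) and (4) by at most $\gamma$, so the new pair is in $\mathcal R_{\rm own}$. By the last two displays, the new pair has $v\le\min\{R_2,1/2\}$. Hence $\tau_1=\tau_2=v\le1/2$, and Lemma 5 applies.

**Part (b).** If $R_1=p$, then $\delta=R_2-pq$. Bound (3) forces $R_2\le pq$, and $(p,pq)\in\mathcal C(\mathrm V.0)$. Bound (2) forces $R_2\le pq/(1-w)$, and the corresponding corner point was achieved in Section V-B.

**Part (c).** Take $R_1=R_2$ with $\delta>0$ small. Then $R_i<p$ and $R_i-pq>p^2/2$, so (3) and (4) hold. The $\tau_i$ are small, so Lemma 5 gives a point of $\mathcal C(\mathrm V.1)\setminus\mathcal C(\mathrm V.0)$. The other two strict inclusions follow from part (b).

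If $q^2+q^3\ge1$, part (b) gives $\mathcal C(\mathrm V.7)=\mathcal C(\mathrm V.8)=[0,p]^2$. Otherwise $pq/(1-w)<\min\{p,\,pq(1+q)\}$. The right side is the largest $R_2$ with $(p,R_2)\in\mathcal C(\mathrm V.8)$, so the two regions differ. ∎
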